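\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator{\E}{E}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\h}{\widehat}
\newcommand{\e}{\epsilon}

\title{When Does Centered Alignment Select the Best Kernel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the kernel families on which maximizing centered
alignment selects the best predictor. Apart from two degenerate cases,
we prove that four properties of a closed convex cone of kernel
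matrices are equivalent: for every target, a rescaling of the most
aligned kernel minimizes the risk of kernel ridge regression; for every
target, a rescaling of it maximizes the marginal likelihood; some
selection rule that ignores the noise level, of any form, is optimal;
and the cone contains the kernel PCA projections of all its members.
We then classify these cones. For $p$ base kernels and $q$ outputs the
result is a dichotomy. Either the base kernels generate a cone of
monotone spectra on a partially ordered set, and the kernel learned by
alignment from noisy labels is within $4\sigma^2p/q$ of the best
combination in risk, or alignment maximization is inconsistent as $q$
grows, however its second stage is tuned.
\end{abstract}

\section{Introduction}

A two-stage algorithm for learning kernels scores the members of a
family by their similarity to the labels, and then trains a predictor
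with the winner. The best known score is the alignment of
\citet{cristianini}, in the centered form due to \citet{cmr}. The
latter authors reduced its maximization over non-negative combinations
of base kernels to a quadratic program (QP). In their experiments the
solution improved on the uniform combination and on single-stage
methods such as that of \citet{lanckriet}. They concluded by suggesting
that other similarity measures could be used in the same way.

Their theory does not say whether the winner is the right kernel. It
shows that alignment concentrates, that a highly aligned kernel admits
an accurate predictor, and that training and test errors are close.
None of these results compares the selected kernel with the rest of the
family. Later work relates risk to finer spectral quantities
\citep{jacot,huang}, but does not say when maximizing alignment
suffices. Two questions thus remain. On which families does the most
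aligned kernel predict best? Can another similarity measure succeed
where alignment fails?

Statistics offers two partial answers to the analogous question about
likelihood. In a linear space of covariance matrices containing the
identity, least squares agrees with maximum likelihood when the space
is closed under squaring, that is, when it is a Jordan algebra
\citep{seely,szatrowski,jensen}. For diagonal matrices under order
constraints, least squares minimizes all Bregman losses at once
\citep{barlow}. The first result allows no inequality constraints, and
the second requires commuting matrices. To our knowledge, no necessary
and sufficient condition was known for general cones, for either the
likelihood or the risk.

This paper answers both questions for regression on a fixed design.
Call a family \emph{PCA-closed} if it contains, with each kernel
matrix, the projections onto its leading eigenspaces
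(Section~\ref{sec:def}). On such a family one alignment QP minimizes
the risk at every noise level, maximizes the marginal likelihood, and
also solves several single-stage problems (Section~\ref{sec:alg}).

Our main result is the converse (Section~\ref{sec:char}). On any other
non-degenerate family, alignment selects a suboptimal kernel for some
target, and so does every rule that ignores the noise level. This holds
even if the second stage is given the best regularization parameter.
That freedom, which the algorithm of \citet{cmr} has, is the main
difficulty of the proof. We deal with it through a rigidity lemma for
rational functions.

Section~\ref{sec:class} lists all PCA-closed families. They are built
from Jordan algebras and partial orders, and they include the two
classical cases. Cones stable under monotone functions arose for
unrelated reasons in noncommutative geometry, where \citet{besnard}
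classified those that span a finite-dimensional complex $C^*$-algebra.
Our list is the real Jordan counterpart of that classification.
Section~\ref{sec:bounds} gives learning bounds when the same noisy
labels are used in both stages, and Section~\ref{sec:ex} shows how
large the loss can be on families that are not PCA-closed.

\section{Definitions}
\label{sec:def}

\subsection{Kernel families and alignment}

We fix a sample of $m \ge 2$ points and write $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$ for the Frobenius product and norm. Kernel matrices and
regression functions are taken to be centered, which corresponds to
fitting an intercept. The centered alignment is then the cosine
$\rho(K,S) = \ip{K}{S}/(\|K\|\|S\|)$.

A \emph{family} is a closed convex cone $\cC$ of positive semi-definite
(PSD) $m \times m$ matrices. It is \emph{finite} if it consists of the
non-negative combinations of $p$ base kernels. Its \emph{support} is
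the sum of the ranges of its members. A \emph{target} is a PSD matrix
$S = FF^\top/q$, where the columns of $F \in \Rset^{m\times q}$ hold
the values of $q \geq 1$ regression functions. The case $q=1$ is the
usual target kernel, and larger $q$ corresponds to several classes or
tasks. One may equally take $S = \E[ff^\top]$ for a random function
$f$.

The normal cone at $K \in \cC$ is
\[
\Nor(K) = \{N = N^\top \colon \ip{N}{K} = 0 \text{ and }
\ip{N}{K'} \le 0 \text{ for all } K' \in \cC\}.
\]
The Frobenius projection $\Pi(S)$ of a symmetric matrix $S$ on $\cC$ is
the unique $K \in \cC$ with $S - K \in \Nor(K)$. For $K \in \cC$ we
have $\ip{K}{S} \le \ip{K}{\Pi(S)} \le \|K\|\|\Pi(S)\|$. Hence, if
$\Pi(S) \ne 0$, the kernels of maximal alignment are exactly the
positive multiples of $\Pi(S)$. For a finite family, computing $\Pi(S)$
is the QP of \citet[Section~3.2.2]{cmr}.

\subsection{Measures of performance}

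The labels are $Y = F + \sigma Z$, where $Z$ has independent standard
Gaussian entries. Kernel ridge regression (KRR) predicts $HY$, with
$H = H(K) = K(K + \sigma^2 I)^{-1}$. Changing the ridge parameter
amounts to rescaling $K$. The risk per output,
$\frac1q \E\|HY - F\|^2$, equals
\[
R_\sigma(K;S) = \ip{S}{(I-H)^2} + \sigma^2 \Tr H^2 .
\]
We also consider
\[
M_\sigma(K;S) = \ip{S + \sigma^2 I}{(K + \sigma^2 I)^{-1}}
 + \log\det(K + \sigma^2 I).
\]
At the unbiased estimate $\h S = YY^\top/q - \sigma^2 I$ of $S$,
minimizing $M_\sigma$ is the same as maximizing the Gaussian process
marginal likelihood.

\begin{definition}[Optimality of alignment]
Alignment is \emph{optimal} on $\cC$ for the risk if, for every target
$S$,
\[
\inf_{c \ge 0} R_\sigma(c\,\Pi(S);S) = \inf_{K \in \cC} R_\sigma(K;S).
\]
Optimality for the likelihood is defined in the same way with
$M_\sigma$.
\end{definition}
By homogeneity the definition does not depend on $\sigma$. The infimum
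over $c$ represents a perfectly tuned second stage.

\subsection{PCA-closed families}

For $t \ge 0$, let $P_t(K)$ be the orthogonal projection onto the span
of the eigenvectors of $K$ with eigenvalue larger than $t$. Thus
$K = \int_0^\infty P_t(K)\,dt$.

\begin{definition}[PCA-closed family]
A family $\cC$ is \emph{PCA-closed} if $P_t(K) \in \cC$ for all
$K \in \cC$ and $t \ge 0$.
\end{definition}
Examples are the kernels with prescribed eigenvectors used by
\citet{cristianini}, the order-constrained graph kernels of
\citet{zhu}, and the kernels invariant under a group of permutations of
the sample.

\begin{definition}[Non-degenerate family]
A family is \emph{non-degenerate} if it is not contained in a line and
one of its members has at least three distinct non-zero eigenvalues.
\end{definition}

For a continuous weight $w > 0$ on $[0,\infty)$, let
$\phi(x) = \int_0^x w(t)\,dt$ and $\psi(x) = \int_0^x t\,w(t)\,dt$, and
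define
\begin{equation}
\label{eq:layer}
\ell_w(K;S) = \Tr\psi(K) - \ip{S}{\phi(K)}
 = \int_0^\infty w(t)\,\ip{P_t(K)}{tI - S}\,dt .
\end{equation}
Up to terms independent of $K$, the three quantities $\|K-S\|^2$,
$R_\sigma$ and $M_\sigma$ are of this form, with respective weights
\[
2, \qquad \frac{2\sigma^4}{(t+\sigma^2)^3}, \qquad
\frac{1}{(t+\sigma^2)^2}.
\]
Equation~\eqref{eq:layer} is a matrix version of the mixture
representation of Bregman scores \citep{ehm}.

\section{Algorithms}
\label{sec:alg}

\subsection{Alignment maximization on a PCA-closed family}

The level-set argument of isotonic regression extends to matrices as
follows.

\begin{proposition}
\label{prop:suff}
Let $\cC$ be PCA-closed, $S$ symmetric and $K^* = \Pi(S)$. For every
$t \ge 0$, $P_t(K^*)$ minimizes $\ip{P}{tI - S}$ over the projections
$P \in \cC$. Consequently $K^*$ minimizes $\ell_w(\cdot\,;S)$ over
$\cC$ for every weight $w$.
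\end{proposition}
\begin{proof}
Let $N = S - K^* \in \Nor(K^*)$. The right-continuous step function
$t \mapsto \ip{N}{P_t(K^*)}$ is non-positive and has integral
$\ip{N}{K^*} = 0$, so it vanishes. For any projection $P \in \cC$,
\[
\ip{P}{tI - S} \ge \ip{P}{tI - K^*} \ge \ip{P_t(K^*)}{tI - K^*}
= \ip{P_t(K^*)}{tI - S}.
\]
For the last claim, take $P = P_t(K)$ and integrate.
\end{proof}

\subsection{Relationship with single-stage algorithms}

Replace $tI$ in \eqref{eq:layer} by $\theta(t)I$, where
$\theta \ge 0$ is continuous, increasing and unbounded. By
Proposition~\ref{prop:suff}, the new objective is minimized over a
PCA-closed family by $\int_0^\infty P_{\theta(t)}(K^*)\,dt$, which is a
non-decreasing function of $K^*$.

For example, with $K^* = \Pi(yy^\top)$, the trace-penalized objective
$y^\top(K+I)^{-1}y + \gamma \Tr K$ is minimized by
$(\sqrt{K^*/\gamma} - I)_+$. The single-stage objective of
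\citet[Section~3.4]{cmr} with $\gamma' = 0$ is the case
$w(t) = \gamma + (1+t)^{-2}$ and $\theta(t) = 2\gamma'' t/w(t)$. The
choice $\theta(t) = t + \sigma^2$ gives
$\Pi(\h S) = (\Pi(YY^\top/q) - \sigma^2 I)_+$. Correcting the target
for noise thus only shrinks the eigenvalues of the usual alignment
solution.

\subsection{Closing a commuting family}
\label{sec:closure}

Suppose that the base kernels commute, and let $e_1,\dots,e_n$ be a
common orthonormal eigenbasis of the support. Write $i \preceq j$ if
the eigenvalue of every base kernel at $e_i$ is at most its eigenvalue
at $e_j$. The family
\[
\overline\cC = \Big\{\sum_i x_i e_ie_i^\top \colon x \ge 0,\
x_i \le x_j \text{ whenever } i \preceq j\Big\}
\]
is PCA-closed and contains $\cC$. Maximizing alignment over it is an
isotonic regression, and hence still a QP. We denote by $\nu$ the least
number of chains of $\preceq$ that cover $\{1,\dots,n\}$. For diffusion
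kernels of different bandwidths on one graph, $\nu = 1$.

\section{Theoretical results}
\label{sec:theory}

\subsection{Families on which alignment is optimal}
\label{sec:char}

\begin{theorem}[Characterization]
\label{th:main}
For a non-degenerate family $\cC$, the following are equivalent.
\begin{enumerate}
\item[(a)] Alignment is optimal on $\cC$ for the risk.
\item[(b)] Alignment is optimal on $\cC$ for the likelihood.
\item[(c)] For every target $S$ there is a kernel $K_S \in \cC$ such
that, for all $\sigma > 0$,
\[
\inf_{c\ge0} R_\sigma(cK_S;S) = \inf_{K\in\cC} R_\sigma(K;S).
\]
\item[(d)] $\cC$ is PCA-closed.
\end{enumerate}
\end{theorem}

Condition (c) must hold if any similarity measure between kernel and
target is to select the best kernel. Neither half of the
non-degeneracy assumption can be dropped (Section~\ref{sec:general}).
If the members of $\cC$ commute, only the diagonal of $S$ in a common
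eigenbasis matters, so it is enough to consider targets with $q = 1$.

Proposition~\ref{prop:suff} shows that (d) implies (a), (b) and (c).
The next result shows that alignment is the only candidate in (c).

\begin{proposition}
\label{prop:weak}
For non-zero PSD matrices $K$ and $S$, as $\sigma \to \infty$,
\[
\inf_{c \ge 0} R_\sigma(cK;S)
= \Tr S - \rho(K,S)^2\,\|S\|^2\sigma^{-2} + O(\sigma^{-4}).
\]
\end{proposition}
\begin{proof}
Let $\e = \sigma^{-2}$, $X = \e cK$ and $H = X(I+X)^{-1}$. Then
\[
\e\,(R_\sigma(cK;S) - \Tr S) = \|H\|^2 - 2\e\ip{S}{H} + \e\ip{S}{H^2}.
\]
This vanishes at $c = 0$ and is positive when $\|H\| > 2\e\|S\|$. We
may therefore assume $X = O(\e)$. The expression is then
$\|X\|^2 - 2\e\ip{S}{X} + O(\e^3)$, and its quadratic part has minimum
$-\e^2\ip{S}{K}^2/\|K\|^2$ over $c$.
\end{proof}

If $\Pi(S) \neq 0$, it follows that the kernel $K_S$ in (c) has maximal
alignment, and so is a multiple of $\Pi(S)$. If $\Pi(S) = 0$, then
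$SK = 0$ for all $K \in \cC$ and the zero kernel is optimal. Hence (c)
implies (a).

It remains to derive (d) from (a) or (b), and we assume one of the two
in the next three lemmas. We take $\sigma = 1$, so that
\begin{equation}
\label{eq:weights}
w(t) = 2(1+t)^{-3} \qquad\text{or}\qquad w(t) = (1+t)^{-2}.
\end{equation}
We restrict all matrices to the support of $\cC$. The relative interior
of $\cC$ then consists of positive definite matrices. Let $V$ be the
linear span of $\cC$.

For a positive definite $K$ we write $K = \sum_i \lambda_i Q_i$, with
distinct eigenvalues $\lambda_i$, eigenprojections $Q_i$ and ranks
$r_i$. The derivative of $X \mapsto \phi(X)$ at $K$ is
\[
L_K X = \sum_{i,j} \phi[\lambda_i,\lambda_j]\,Q_i X Q_j ,
\]
where the $\phi[\lambda_i,\lambda_j] > 0$ are divided differences. Thus
$L_K$ is self-adjoint and invertible, and $L_KQ_i = w(\lambda_i)Q_i$.
The gradient of $\Tr\psi$ at $K$ is $L_K K$, and that of
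$\ell_w(\cdot\,;S)$ is $L_K(K-S)$.

\begin{lemma}
\label{lem:kkt}
Let $K \in \cC$ be positive definite, $N \in \Nor(K)$ and
$z_i = \ip{N}{Q_i}$. For every $s > 0$,
\[
L_{sK}(N - \alpha_s K) \in \Nor(K), \qquad\text{where}\quad
\alpha_s = \frac{\sum_i w(s\lambda_i)\lambda_i z_i}
{\sum_i w(s\lambda_i)\lambda_i^2 r_i}.
\]
\end{lemma}
\begin{proof}
For small $\e > 0$, the matrix $S = sK + \e N$ is a target and
$\Pi(S) = sK$. The derivative of $c \mapsto \ell_w(cK;S)$ has the sign
of $c - s - \e\alpha_c$. Since $\alpha_c$ is an average of the numbers
$z_i/(r_i\lambda_i)$, it is bounded. The minimum over $c$ is therefore
attained at a point $c = s + \e\alpha_c$, which tends to $s$ as
$\e \to 0$. By assumption $cK$ minimizes $\ell_w(\cdot\,;S)$ over
$\cC$. The negative gradient
$L_{cK}(S - cK) = \e L_{cK}(N - \alpha_cK)$ thus lies in
$\Nor(cK) = \Nor(K)$. Divide by $\e$ and let $\e \to 0$.
\end{proof}

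The term $\alpha_s$ is the effect of tuning the second stage. We show
that it vanishes, first in the interior of $\cC$ and then on its
boundary.

\begin{lemma}
\label{lem:jordan}
The space $V$ contains $I$ and is closed under squaring.
\end{lemma}
\begin{proof}
Fix a symmetric $N \perp V$. On the convex set
$\Omega = \{X \in V \colon I + X \text{ is positive definite}\}$,
consider the real-analytic functions
\[
g(X) = \ip{N}{\phi(X)}, \qquad v(X) = \Tr\psi(X).
\]
At a relative interior point $K$ of $\cC$ we have $\Nor(K) = V^\perp$,
and Lemma~\ref{lem:kkt} with $s=1$ says that $dg = \alpha_1\,dv$ at
$K$. Hence $dg \wedge dv = 0$ on an open subset of $\Omega$, and by
analyticity on all of $\Omega$.

Now $v(X) = \frac{w(0)}{2}\|X\|^2 + O(\|X\|^3)$. By the Morse lemma,
the level sets of $v$ near $0$ are spheres on which $dv \ne 0$. They
are connected because $\dim V \ge 2$, so $g$ is constant on each of
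them. In particular, for $K$ in the relative interior of $\cC$ and
small real $s$ and $s'$,
\[
v(sK) = v(s'K) \implies g(sK) = g(s'K).
\]
By Lemma~\ref{lem:rigid} in Appendix~\ref{app:rigid}, this forces
$\ip{N}{Q_i} = 0$ for every eigenprojection $Q_i$ of $K$. As $N$ was
arbitrary, $Q_i \in V$, and so $I, K^2 \in V$. The polynomial condition
$K^2 \in V$ holds on an open subset of $V$, and hence on all of $V$.
\end{proof}

It follows that $V$ contains every function of each of its elements.
By differentiation, $L_K V \subseteq V$ for positive definite
$K \in V$.

\begin{lemma}
\label{lem:tangent}
If $K \in \cC$ is positive definite and $N \in \Nor(K)$, then
$\ip{N}{\chi(K)} = 0$ for every continuous function $\chi$.
\end{lemma}
\begin{proof}
Since $\chi(K) \in V$, we may assume that $N \in V$ and that $K$ is on
the boundary of $\cC$ in $V$. That boundary is locally the graph of a
convex function, so almost every boundary point has a unique unit
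normal in $V$. Moreover, the normal cone at any boundary point is
generated by limits of such normals, even after any null set of points
is discarded \citep[Theorem~2.5.1]{clarke}. By continuity, it suffices
to prove that $z_i = \ip{N}{Q_i} = 0$ for all $i$, at almost every
positive definite boundary point $K$ with a unique unit normal $N$.

Suppose first that $K$ has at least three distinct eigenvalues. By
Lemma~\ref{lem:kkt}, $L_{sK}(N - \alpha_sK) = \beta_sN$ for some
$\beta_s$, which is non-zero because $L_{sK}$ is invertible and
$N \perp K$. Taking the product with $Q_i$ gives
\[
w(s\lambda_i)(z_i - \alpha_s r_i\lambda_i) = \beta_s z_i .
\]
Assume that some $z_i$ is non-zero. The functions
$s \mapsto w(s\lambda_i)$ have distinct poles, so $\alpha_s \ne 0$ for
all but finitely many $s$. For such $s$, the equation shows that every
$z_i$ is non-zero and that
\[
\frac{\beta_s}{w(s\lambda_i)} = 1 - \alpha_s\frac{r_i\lambda_i}{z_i}.
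\]
The vectors $(1/w(s\lambda_i))_i$ thus lie in a plane that does not
depend on $s$. By \eqref{eq:weights} they are polynomial in $s$, and
their coefficients include non-zero multiples of $(1)_i$,
$(\lambda_i)_i$ and $(\lambda_i^2)_i$. These three vectors are linearly
independent, a contradiction.

Now let $\mathcal Z$ be the set of $X \in V$ with at most two distinct
eigenvalues. It is algebraic, since it is defined by the linear
dependence of $I, X, X^2$. It is a proper subset of $V$ by
non-degeneracy, and it is invariant under adding multiples of $I$. Its
projection on $V \cap I^\perp$ is therefore a null set. Near a point
whose unique normal satisfies $\ip{N}{I} \ne 0$, the boundary of $\cC$
is a Lipschitz graph over $V \cap I^\perp$. Hence $\ip{N}{I} = 0$ at
almost every boundary point $K$ in $\mathcal Z$. Also $\ip{N}{K} = 0$,
and the eigenprojections of such a $K$ are linear combinations of $I$
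and $K$. So again all $z_i$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We derive (d) by the standard argument for flow-invariant sets
\citep{brezis}. Let $K = \sum_i\lambda_iQ_i \in \cC$ be positive
definite, with $\lambda_1 > \lambda_2 > \dots$, and let
$\lambda'_1 > \lambda'_2 > \dots$ be any positive numbers. For
$u \in [0,1]$ put
\[
K_u = \sum_i \big((1-u)\lambda_i + u\lambda'_i\big)Q_i, \qquad
N_u = K_u - \Pi(K_u).
\]
The eigenvalues stay separated along the path. Therefore
$\frac{d}{du}K_u = \chi_u(K_u)$ for piecewise linear functions $\chi_u$
with a common Lipschitz constant $B$. Whenever $\Pi(K_u)$ is positive
definite, Lemma~\ref{lem:tangent} gives
\[
\frac{d}{du}\|N_u\|^2 = 2\ip{N_u}{\chi_u(K_u)}
= 2\ip{N_u}{\chi_u(K_u) - \chi_u(\Pi(K_u))} \le 2B\|N_u\|^2 .
\]
Here we used that a $B$-Lipschitz function of symmetric matrices is
$B$-Lipschitz for the Frobenius norm. The inequality holds near every
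$u$ with $N_u = 0$. Since $N_0 = 0$, Gronwall's lemma yields $N_1 = 0$,
that is, $\sum_i\lambda'_iQ_i \in \cC$.

Taking limits in $\lambda'$ shows that $Q_1 + \dots + Q_j \in \cC$ for
every $j$. In particular $I \in \cC$. For a singular $K \in \cC$, apply
this conclusion to $K + I$.
\end{proof}

\subsection{Classification of PCA-closed families}
\label{sec:class}

Let $E$ be a non-zero orthogonal projection. A \emph{block} with unit
$E$ is a set of symmetric matrices acting on the range of $E$, of one
of three types:
\begin{enumerate}
\item[(i)] the line $\Rset E$;
\item[(ii)] $\Rset E + \Gamma$, where $\Gamma$ is a closed convex cone
whose span has dimension at least two and consists of traceless
matrices $X$ with $X^2 \in \Rset E$;
\item[(iii)] a linear space containing $E$ that is isomorphic, for the
product $\frac12(XY+YX)$, to the Hermitian $n\times n$ matrices over
the reals, complex numbers or quaternions, with $n \ge 3$.
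\end{enumerate}

\begin{theorem}[Classification]
\label{th:class}
A family is PCA-closed if and only if it has the form
\begin{equation}
\label{eq:sum}
\Big\{\sum_{a \in A} K_a \colon K_a \in \cB_a \text{ is PSD},\
\lambda_{\max}(K_a) \le \lambda_{\min}(K_b)
\text{ whenever } a \prec b\Big\},
\end{equation}
where $(A,\preceq)$ is a finite partially ordered set, the $\cB_a$ are
blocks with mutually orthogonal units $E_a$, and the eigenvalues of
$K_a$ are taken on the range of $E_a$. The family is finite if and only
if all blocks are of type (i), that is,
\begin{equation}
\label{eq:iso}
\cC = \Big\{\sum_{a} x_aE_a \colon x \ge 0,\
x_a \le x_b \text{ whenever } a \prec b\Big\}.
\end{equation}
\end{theorem}

The proof uses the Jordan--von Neumann--Wigner theorem in the following
form \citep{faraut,albert}. A space $V$ of real symmetric matrices that
contains $I$ and is closed under squaring is a direct sum of simple
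ideals $V_a$ with orthogonal units $E_a$. Each $V_a$ is of type (i), of
type (ii) with $\Gamma$ a linear space, or of type (iii). The identity
component $G_a$ of its automorphism group is a compact Lie group that
acts transitively on its minimal projections.

\begin{proof}
The set \eqref{eq:sum} is a closed convex cone. Each block is stable
under non-decreasing functions: in type (ii), such a function maps
$tE + X$ to $t'E + cX$ with $c \ge 0$. These functions also preserve
the order constraints, so \eqref{eq:sum} is PCA-closed.

Conversely, let $\cC$ be PCA-closed, and restrict it to its support.
Its span $V$ contains $I$ and the square of each member of $\cC$. As in
Lemma~\ref{lem:jordan}, it is closed under squaring, so
$V = \bigoplus_{a\in A} V_a$. We write $X_a$ for the components of
$X \in V$, and $E_U = \sum_{a \in U}E_a$. The set $\cP$ of projections
in $\cC$ is closed under sums of ranges (joins) and intersections of
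ranges (meets), since $P \vee Q = P_0(P+Q)$ and
$P \wedge Q = P_t(P+Q)$ for $t$ just below $2$.

\emph{Rounding.} Let $K$ be in the relative interior of $\cC$ and let
$P = P_t(K)$. We claim that
\begin{equation}
\label{eq:round}
\{a \colon P_a = E_a\} \subseteq U \subseteq \{a \colon P_a \ne 0\}
\implies E_U \in \cP .
\end{equation}
For $g$ in a product neighborhood of the identity in $\prod_a G_a$, we
have $gK \in \cC$ and thus $gP \in \cP$. Suppose that
$P_a \notin \{0,E_a\}$. A vector annihilated by $g_aP_a$ for all $g_a$
near the identity is annihilated for all $g_a \in G_a$, by analyticity.
It is then annihilated by the average of $g_aP_a$, which is a positive
multiple of $E_a$ by transitivity. So the join of these projections
$g_aP_a$ is $E_a$. The same argument for $E_a - P_a$ shows that their
meet is $0$. Taking joins or meets in one coordinate after another
proves \eqref{eq:round}.

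\emph{The order.} Write $a \preceq b$ if every set $U$ with
$E_U \in \cP$ that contains $a$ also contains $b$. For $a \neq b$,
some relative interior point has
$\lambda_{\max}(K_a) \ne \lambda_{\max}(K_b)$. By \eqref{eq:round},
some such $U$ then contains exactly one of $a$ and $b$, so $\preceq$ is
a partial order. Taking meets gives $E_{\succeq a} \in \cP$, and
taking joins gives $E_{\succ a} \in \cP$.

Suppose that $a \prec b$ and that
$\lambda_{\max}(K_a) > t > \lambda_{\min}(K_b)$ at a relative interior
point $K$. Then \eqref{eq:round} provides a set $U$ containing $a$ but
not $b$, which is impossible. By density, the order constraints of
\eqref{eq:sum} hold on all of $\cC$.

\emph{The blocks.} Let $\cB_a = \{K_a \colon K \in \cC\} + \Rset E_a$.
This is a convex cone that spans $V_a$. If $K \in \cC$ and
$P = P_t(K)$ has $P_a \ne 0$, the order constraints give
$P \wedge E_{\succeq a} = P_a + E_{\succ a}$. Hence
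\begin{equation}
\label{eq:lift}
Q + E_{\succ a} \in \cP
\quad\text{for every projection $Q$ onto leading eigenspaces of an
element of } \cB_a .
\end{equation}
Averaging these projections shows that $X \in V_a$ belongs to $\cB_a$
exactly when $X + \|X\|(E_a + 2E_{\succ a}) \in \cC$. Thus $\cB_a$ is
closed. For $K$ in the set \eqref{eq:sum}, each $P_t(K)$ is a join of
projections of the form \eqref{eq:lift}, so $K \in \cC$. Therefore
$\cC$ equals \eqref{eq:sum}.

If $V_a$ is of type (i) or (ii), so is $\cB_a$. Let $V_a$ be of type
(iii). Its minimal projections are the points of a projective space of
dimension $n - 1 \ge 2$. Since $\cB_a$ has an interior point with a
simple top eigenvalue in this representation, \eqref{eq:lift} shows
that it contains a non-empty open set $O$ of points. Its projections
are again closed under joins and meets. A line that meets $O$ is the
join of two points of $O$, and every point is the meet of two such
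lines. So $\cB_a$ contains all minimal projections, and $\cB_a = V_a$.

\emph{Finite families.} A block of type (ii) or (iii) contains
infinitely many minimal projections $Q$. Each $Q + E_{\succ a}$ spans
an extreme ray of $\cC$. Indeed, in a decomposition $K' + K''$ of this
matrix within $\cC$, we must have $K'_a = c'Q$ and $K''_a = c''Q$ with
$c' + c'' = 1$, and the order constraints then force
$K' = c'(Q + E_{\succ a})$. A finite family thus has only blocks of
type (i). Conversely, the cone \eqref{eq:iso} is polyhedral.
\end{proof}

\subsection{Learning bounds}
\label{sec:bounds}

We now let both stages use the same noisy labels, with $\sigma$ known.
The first stage returns $\h K = \Pi(\h S)$ and the second returns
$\h F = H(\h K)Y$.

\begin{theorem}[Dichotomy]
\label{th:dich}
Let $\cC$ be a non-degenerate family with $p$ base kernels.
\begin{enumerate}
\item If $\cC$ has the form \eqref{eq:iso}, then for every $q \ge 1$
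and every $F$,
\[
\frac1q\E\|\h F - F\|^2 \le \min_{K \in \cC} R_\sigma(K;S)
+ \frac{4\sigma^2p}{q}.
\]
\item Otherwise there are a target $S$ and a constant $\eta > 0$ such
that, if $FF^\top/q = S$ and $q \to \infty$, then with probability
tending to one,
\[
\inf_{c \ge 0} \frac1q\|H(c\h K)Y - F\|^2
\ge \inf_{K \in \cC} R_\sigma(K;S) + \eta .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim we compute the degrees of freedom, as
\citet{tibshirani} do for shrinkage on fixed groups. The map
$Y \mapsto \h F$ is locally Lipschitz, with a derivative of polynomial
growth. The identity of \citet{stein} therefore gives
\[
\E\|\h F - F\|^2 = \E\big[\|\h F - Y\|^2
+ 2\sigma^2\operatorname{div}\h F - \sigma^2mq\big].
\]
Near almost every $Y$, $\h K$ is the orthogonal projection of $\h S$ on
the span of one fixed face of \eqref{eq:iso}. This span is generated by
at most $\dim\cC \le p$ mutually orthogonal projections $Q_j$. With
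$d_j = \Tr Q_j$, we thus have locally
\[
\h F = \sum_j (1-\theta_j)Q_jY, \qquad
\theta_j = \frac{\sigma^2qd_j}{\|Q_jY\|^2} \le 1, \qquad
\operatorname{div}\h F = q\Tr H(\h K) + 2\sum_j\theta_j .
\]
Substitution yields
$\frac1q\E\|\h F - F\|^2 \le \E R_\sigma(\h K;\h S) + 4\sigma^2p/q$.
By Proposition~\ref{prop:suff},
$R_\sigma(\h K;\h S) \le R_\sigma(K;\h S)$ for each fixed $K \in \cC$,
and the right-hand side has expectation $R_\sigma(K;S)$.

For the second claim, note that the proof of (d) used optimality only
in Lemma~\ref{lem:kkt}, at targets whose projection is positive
definite on the support. By Theorems~\ref{th:main} and~\ref{th:class},
some such target $S$, with $K^* = \Pi(S)$, satisfies
\[
\inf_{c \ge 0} R_\sigma(cK^*;S) = \inf_{K\in\cC}R_\sigma(K;S) + 2\eta,
\qquad \eta > 0 .
\]
As $q \to \infty$, $FZ^\top/q \to 0$ and $ZZ^\top/q \to I$ in
probability, so $\h K \to K^*$. The resolvent identity gives
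$\|H(c\h K) - H(cK^*)\| \le \|\h K - K^*\|/\lambda_{\min}(K^*)$ for all
$c \geq 0$. Hence $\frac1q\|H(c\h K)Y - F\|^2$ converges in probability
to $R_\sigma(cK^*;S)$, uniformly in $c$.
\end{proof}

For commuting base kernels, the second case is avoided by passing to
the family $\overline\cC$ of Section~\ref{sec:closure}. Its dimension
can be close to $m$, but the cost depends on the number of chains
instead.

\begin{theorem}
\label{th:width}
Let $q = 1$ and $F = f$. Suppose that the base kernels commute, and let
$\h f$ be obtained by maximizing alignment over $\overline\cC$. There
is an absolute constant $C$ such that, for all $\delta \in (0,1/2]$,
\[
\E\|\h f - f\|^2 \le \frac{1}{1-\delta}
\min_{K \in \overline\cC} R_\sigma(K;ff^\top)
+ \frac{C\sigma^2\nu}{\delta}\log\Big(m + \frac{\|f\|}{\sigma}\Big).
\]
\end{theorem}
The minimum is at most the risk of any optimally tuned combination of
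the base kernels, including the uniform one. For $\nu = 1$, bounds of
this kind are known for monotone shrinkage \citep{beran,cavalier}. The
proof is in Appendix~\ref{app:width}.

\section{Examples}
\label{sec:ex}

\subsection{General kernel combinations}
\label{sec:general}

Suppose that all base kernels are positive definite on the support, as
Gaussian kernels on distinct points are. The family then contains no
projection other than $0$ and $I$. If it is non-degenerate,
Theorem~\ref{th:main} shows that no similarity measure is optimal on
it. The failure of condition (c) can be substantial even for two
commuting kernels and one output.

\begin{proposition}
For every integer $d \ge 1$ and $m = d^2 + d + 2$, there are two base
kernels, a target $ee^\top$ and two noise levels with the following
property. Every fixed combination, optimally rescaled, has at least
$d/27$ times the best risk at one of the two levels.
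\end{proposition}
\begin{proof}
Take a unit vector $e$ and projections $J$ and $J'$ of ranks $d^2$ and
$d$, orthogonal to each other and to the constants. Let
$K_1 = ee^\top + d^{-2}J$ and $K_2 = ee^\top + J'$. With
$h(x) = x/(1+x)$, the kernel $c\sigma^2((1-t)K_1 + tK_2)$ has
\[
\sigma^{-2}R_\sigma = \frac{\sigma^{-2}}{(1+c)^2} + h(c)^2
+ d^2\,h\big((1-t)c/d^2\big)^2 + d\,h(tc)^2 .
\]
At $\sigma^{-2} = d$ this is at most $3$ for $t = 0$ and $c = d$. For
$t \ge 1/2$ it is at least $d/9$, as one sees by separating $c \le 1$
from $c \ge 1$. At $\sigma^{-2} = d^6$ it tends to $d + 1$ for $t = 1$
and $c \to \infty$. For $t \le 1/2$ it is at least $d^2/9$, as one sees
by separating $c \le d^2$ from $c \ge d^2$.
\end{proof}

The two exceptions in Theorem~\ref{th:main} do occur. Alignment is
trivially optimal on a single ray. It is also optimal on
$\{x_1P + x_2(I-P) \colon 0 \le x_2 \le x_1 \le 2x_2\}$, where
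$P \ne 0, I$ is a projection, although this family is not PCA-closed.
Indeed, every $\ell_w$ decreases along segments that lead to the
unconstrained minimizer $(x_1,x_2)$, which does not depend on $w$. If
that point violates a constraint, every $\ell_w$ is minimized on the
corresponding boundary ray.

\subsection{Rank-one kernel combinations}

In their experiments with rank-one kernels, \citet{cmr} set alignment
maximization aside because it returns sparse weights. For linearly
independent features the method is either exact or arbitrarily bad.

\begin{proposition}
Let $K_k = x_kx_k^\top$, where $x_1,\dots,x_p$ are linearly independent
unit vectors. If they are orthogonal, alignment is optimal. Otherwise
there is a vector $f$ for which the risk of every multiple of
$\Pi(ff^\top)$ is bounded below by a positive constant independent of
$\sigma$, while the optimally rescaled uniform combination has risk at
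most $p\sigma^2$.
\end{proposition}
\begin{proof}
Orthogonal vectors give a family of the form \eqref{eq:iso}. Otherwise,
say $x_1^\top x_2 \ne 0$. Let $f$ be the vector in the span of the
$x_k$ with $f^\top x_1 = 1$ and $f^\top x_k = 0$ for $k > 1$. Then
$ff^\top - K_1 \in \Nor(K_1)$, so $\Pi(ff^\top) = K_1$. All predictions
made with a multiple of $K_1$ are multiples of $x_1$, and have error at
least $\|f - x_1\|^2 > 0$. The risk of $c\sum_k K_k$ tends to
$p\sigma^2$ as $c \to \infty$.
\end{proof}

\section{Conclusion}

If any similarity measure selects the best kernel of a family at every
noise level, then centered alignment does. On non-degenerate families
this happens exactly under closure by kernel PCA, and we have listed
the families with that property. On the others, an optimal first stage
must either take the noise level into account or enlarge the family.

Our results concern squared loss on a fixed design, and the converse
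uses targets of arbitrary rank unless the kernels commute. We do not
know whether rank-one targets suffice for every finite non-commuting
family. The corresponding questions for random designs and for the
hinge loss also remain open.

\appendix

\section{Lemma supporting the proof of Theorem~\ref{th:main}}
\label{app:rigid}

\begin{lemma}
\label{lem:rigid}
Let $w$ be one of the weights \eqref{eq:weights}. Let the
$\lambda_i > 0$ be distinct, the $r_i$ positive integers and the $z_i$
real, and put
\[
v(s) = \sum_i r_i\psi(s\lambda_i), \qquad
g(s) = \sum_i z_i\phi(s\lambda_i).
\]
If $v(s) = v(s')$ implies $g(s) = g(s')$ for all small real $s$ and
$s'$, then every $z_i$ is zero.
\end{lemma}
\begin{proof}
Near $0$ we can write $v = \tau^2$, where $\tau$ is analytic,
$\tau(0) = 0$ and $\tau'(0) > 0$. The analytic germ
$\iota = \tau^{-1}\circ(-\tau)$ satisfies $\iota'(0) = -1$ and
$v\circ\iota = v$, and hence $g\circ\iota = g$. Any $\iota$-invariant
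function that is analytic at $0$ has derivative zero there. We assume
$z_1 \ne 0$ and construct an invariant function with non-zero
derivative. Put $u_i = 1/(1+s\lambda_i)$ and $s_i = -1/\lambda_i$.

\emph{Risk.} Here $v = \sum_i r_i(1-u_i)^2$ and, after changing its
sign and adding a constant, $g = \sum_i z_iu_i^2$. By L\"uroth's
theorem, the subfield $\mathbb C(v,g)$ of $\mathbb C(s)$ equals
$\mathbb C(\omega)$ for some rational function $\omega$, which is
$\iota$-invariant. After composing with a M\"obius map, we may assume
that $\omega(s_1) = \infty$. Each element of the field takes the same
value at all poles of $\omega$ on the Riemann sphere. We use this
observation four times.

First, $v(s_1) = \infty$, so every pole of $\omega$ is a pole of $v$.
The poles of $\omega$ thus form a set
$\{s_i \colon i \in \mathcal I\}$. Second, $(g/v)(s_i) = z_i/r_i$, so
this ratio has a common value $\zeta \ne 0$ on $\mathcal I$. The
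function $k = g - \zeta v$ then satisfies
\[
k = 2\zeta r_iu_i + O(1) \quad\text{near } s_i, \qquad i \in \mathcal I .
\]
Third, $(k^2/v)(s_i) = 4\zeta^2r_i$, so $r_i = r_1$ on $\mathcal I$.

Since $k$ is a rational function of $\omega$ and has simple poles at
these points, the poles of $\omega$ are simple. Fourth, $\omega/k$
takes a common finite value $c \ne 0$ at all of them. It follows that
$\omega - 2c\zeta r_1\sum_{i\in\mathcal I}u_i$ has no pole and is
constant. Therefore
$\omega'(0) = -2c\zeta r_1\sum_{i\in\mathcal I}\lambda_i \ne 0$, a
contradiction.

\emph{Likelihood.} Here $g = \sum_i z_i(1-u_i)$ is a non-constant
rational function, so the equation $g\circ\iota = g$ shows that $\iota$
is algebraic. Also $v$ is the sum of a rational function and $\log D$,
where $D(s) = \prod_i(1+s\lambda_i)^{r_i}$. By the invariance of $v$,
the function $\log\big((D\circ\iota)/D\big)$ is algebraic, and so is
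its exponential. A non-constant algebraic function has a pole on its
compact Riemann surface, where its exponential has an essential
singularity. The function is therefore constant, and it vanishes at
$0$. Thus $D$ is $\iota$-invariant, although
$D'(0) = \sum_i r_i\lambda_i > 0$.
\end{proof}

\section{Proof of Theorem~\ref{th:width}}
\label{app:width}

Take $\sigma = 1$. The part of $f$ outside the support contributes the
same amount to every risk, so we discard it. In the basis $(e_i)$,
write $y_i = f_i + \e_i$ and $\zeta_i = \e_i^2 - 1$. A kernel of
$\overline\cC$ is described by the eigenvalues $h_i \in [0,1]$ of $H$,
which are monotone along each of $\nu$ disjoint chains. Let
\[
R(h) = \sum_i \big[(1-h_i)^2f_i^2 + h_i^2\big], \qquad
\Lambda(h) = \sum_i(h_iy_i - f_i)^2,
\]
and let $\h R(h)$ be $R(h)$ with $y_i^2 - 1$ in place of $f_i^2$.
Expanding,
\begin{align*}
\h R - R &= \sum_i\big[2(1-h_i)^2f_i\e_i + (h_i^2 - 2h_i)\zeta_i\big]
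+ \sum_i\zeta_i,\\
\Lambda - \h R &= \sum_i\big[-2(1-h_i)f_i\e_i + 2h_i\zeta_i\big]
- \sum_i\zeta_i .
\end{align*}
The sum $\sum_i\zeta_i$ has mean zero. What remains consists of five
terms $\sum_iu_i\xi_i$, with positive coefficients of total $9$. In
each term, $u \in [0,1]^n$ is monotone along the chains, $\xi_i$ is
$\pm f_i\e_i$ or $\pm\zeta_i$, and the variances $b_i = \E\xi_i^2$
satisfy $\sum_iu_i^2b_i \le 2R(h)$.

For $0 < \eta \le 1/4$ we have $\E e^{\eta\xi_i} \le e^{\eta^2b_i}$. By
the maximal inequality for non-negative supermartingales, the largest
partial sum of the $\xi_i - \eta b_i$ along one chain has expectation
at most $1/\eta$. By Doob's inequality this expectation is also at most
$2T$, where $T^2 = \|f\|^2 + 2m$. With $\delta' = \delta/9$,
\[
\sum_iu_i\xi_i - \delta'R(h)
\le \int_0^1\sum_{i \colon u_i > t}(\xi_i - \delta'tb_i)\,dt .
\]
The set $\{i \colon u_i > t\}$ is an initial segment of each chain,
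suitably oriented. The expected supremum of the left-hand side over $h$
is therefore at most
\[
\Delta = \nu\int_0^1\min\Big(\frac1{\delta't},\,2T\Big)dt
\le \nu\Big(1 + \frac{\log 2T}{\delta'}\Big).
\]
By Proposition~\ref{prop:suff} the selected vector $\h h$ minimizes
$\h R$, so $\E\h R(\h h) \le \min_h R(h)$. Hence both $\E R(\h h)$ and
$\E\Lambda(\h h)$ are at most
$\min_h R(h) + \delta\E R(\h h) + 9\Delta$. Solving the first
inequality and substituting in the second gives
$\E\Lambda(\h h) \le (\min_h R(h) + 9\Delta)/(1-\delta)$. \qed

\end{document}
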